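\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\F}{\mathbb F}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\begin{titlepage}
\begin{center}
\vspace*{1cm}
{\LARGE Wronskians, Magic State Distillation,\\[2mm] and the Distance of $M_3$-Codes}

\vspace{8mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how the noise suppression exponent $\nu$ of a $\ket T$-state distillation routine is related to the distance $d$ of its code, for $[[n,1,d]]$ $M_3$-codes (linear self-orthogonal $GF(4)$ codes) that accept pure magic states with non-zero probability. By counting the zeros of a Wronskian, we show that $\nu\le (d+1)/2$. Conversely, a pair of positive integers $(d,\nu)$ occurs at some length if and only if $d$ is odd, $\nu$ is not divisible by $3$, and $\nu\le(d+1)/2$. General stabilizer codes, in contrast, attain $\nu=d$. Our bound implies $\nu\le\lfloor (n+1)/6\rfloor+1$. This proves a bound conjectured by Kalra and Prakash and improves it asymptotically by a factor of three. We also rule out all eight weight enumerators of lengths $23$ to $35$ that they proposed as candidates for exceeding the threshold of the 5-qubit code. Finally, we construct $M_3$-codes, with one output or with linearly many, whose exponent is proportional to their length. The optimal exponent is therefore $\Theta(n)$, whereas concatenating the 5-qubit code gives $n^{0.43}$. Our constructions rely on postselection, and we make no claim about their yield.
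\end{abstract}
\vfill
\end{titlepage}

\tableofcontents
\clearpage

\section{Introduction}

Magic state distillation \cite{BK} turns many noisy copies of a non-stabilizer state into a few better copies, by projecting them onto a stabilizer code. If the inputs have error rate $\epsilon$, the output has error rate $\Theta(\epsilon^\nu)$, and $\nu$ is called the noise suppression exponent. For the standard routines that distill $\ket H$-type states, $\nu$ is a code distance \cite{BH}. This lets one apply coding theory directly, and codes with transversal non-Clifford gates and distance proportional to their length are now known \cite{WHY,GG,Nguyen,SanJose}.

Much less is known about the other magic state of Bravyi and Kitaev, the state $\ket T$ that lies above a face of the stabilizer octahedron. The natural codes for distilling it are the $M_3$-codes of Rall \cite{Rall}, which correspond to linear self-orthogonal codes over $GF(4)$. Here $\nu$ is not the distance: the 5-qubit code has $d=3$ and $\nu=2$. Kalra and Prakash \cite{KP} therefore studied $\nu$ as a separate parameter. They expressed it in terms of the weight enumerator and found its residue modulo $3$. Using linear programming, they showed that it is at most about $n/2$ for $n\le215$, and they conjectured the same bound for all $n$. They also exhibited integral weight enumerators with large exponents that pass all of their consistency tests, several of which would improve on the threshold of the 5-qubit code. Later work has examined quadratic residue codes \cite{ZJS} and extended the linear programs to CSS codes \cite{PZ}. The fastest growth of $\nu$ that we know of in this literature is $\nu=n^{\log_52}\approx n^{0.43}$, obtained by concatenating the 5-qubit code.

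In this paper we ask which pairs $(d,\nu)$ can occur together. Throughout, as in \cite{KP}, we consider codes that accept pure magic states with non-zero probability. We find that every such $[[n,1,d]]$ $M_3$-code obeys
\begin{equation}
\nu\le\frac{d+1}{2}. \label{eq:main}
\end{equation}
Thus, although the routine discards every run with a non-trivial syndrome, its exponent is limited by the number of errors that the code can \emph{correct}. The reason is geometric. Restricted to the support of a lightest logical operator, the code defines a rational map of the Bloch sphere of degree at most $d$. Noise suppression makes $\ket T$ a critical point of this map. The logical Pauli operators then make all four vertices of a tetrahedron critical, and a map of degree $d$ has only $2d-2$ critical points.

The inequality \eqref{eq:main} is the only relation between the two parameters. It was already known that $d$ is odd and that $3\nmid\nu$ \cite{KP}. We construct an $M_3$-code for every pair that satisfies these three conditions. We also show that stabilizer codes without the $M_3$ symmetry attain $\nu=d$ for every $d$, so in this respect $M_3$-codes are strictly weaker than general distillation codes.

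Combined with the shadow bound of Rains \cite{Rains}, Equation \eqref{eq:main} gives $\nu\le\lfloor(n+1)/6\rfloor+1$, which proves the conjecture of \cite{KP} with $n/6$ in place of $n/2$. It is also a constraint on weight enumerators that does not follow from those of \cite{KP}: it excludes all eight of their candidates of lengths $23\le n\le35$ whose thresholds exceed that of the 5-qubit code. In the other direction, we construct $M_3$-codes whose exponent, and number of outputs if desired, are proportional to $n$. The best exponent therefore grows linearly with the length. The constant in this construction is poor, and we make no claim about its yield. We do not improve on the threshold of the 5-qubit code.

Several ideas that we use have appeared elsewhere. The description of $\nu$ by fault patterns is standard. Balada Gaggioli and Mare\v cek \cite{BM1} use it to prove $n\ge2\nu$ for $\ket H$-type distillation with $\nu\geq 2$, and they prove the analogue of the weaker bound $\nu\le d$ for $\ket H$-type inputs in \cite[Lemma 15]{BM2}. Distillation routines were studied as maps of the Bloch sphere by Rall \cite{RallFractal}. Rational maps with polyhedral symmetry, and their construction from Jacobians of invariants, are classical; see Doyle and McMullen \cite{DM}. Our codes with linear exponent use the algebraic geometry construction of \cite{WHY,GG,Nguyen} as a component, and we give further credits in Section \ref{sec:linear}.

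Section \ref{sec:review} reviews distillation with $M_3$-codes. In Section \ref{sec:bound} we prove \eqref{eq:main}, derive its consequences, and compare with general stabilizer codes. In Section \ref{sec:prep} we show that a large class of states can be prepared exactly from $\ket T$ states without breaking the $M_3$ symmetry. We use this in Section \ref{sec:pairs} to realize every allowed pair $(d,\nu)$, and in Section \ref{sec:linear} to obtain linear exponents. Section \ref{sec:discussion} lists some open questions.

\section{Magic state distillation and $M_3$-codes}
\label{sec:review}

\subsection{Review of $\ket T$-state distillation}

Let $V=\mathbb C^2$ and $\zeta=e^{2\pi i/3}$. Let $\ket{T_0}=\ket T$ and $\ket{T_1}$ be the eigenvectors of $X+Y+Z$ with eigenvalues $\sqrt3$ and $-\sqrt3$. We work with the square of the gate $M_3$ of \cite{Rall,KP},
\begin{equation}
M=M_3^2=-M_3^{-1}=\tfrac12\bigl(-I+i(X+Y+Z)\bigr)\in SU(2).
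\end{equation}
Conjugation by $M$ sends $X\to Y\to Z\to X$. For a \textbf{pattern} $s\in\{0,1\}^n$ of Hamming weight $|s|$, write $\ket{T_s}=\ket{T_{s_1}}\otimes\cdots\otimes\ket{T_{s_n}}$. Then
\begin{equation}
M^{\otimes n}\ket{T_s}=\zeta^{\,n+|s|}\ket{T_s}. \label{eq:charge}
\end{equation}
After twirling, $n$ noisy magic states form a mixture of the $\ket{T_s}$ with probabilities $\epsilon^{|s|}(1-\epsilon)^{n-|s|}$.

A \textbf{stabilizer map} is a linear map composed of Clifford unitaries, preparations of stabilizer states, projections of qubits onto stabilizer states, and a scalar. A non-zero stabilizer map is proportional to the projector $\Pi$ onto a stabilizer code, followed by a Clifford isometry onto a stabilizer code of the output qubits \cite{CB,Fattal}. Suppose it has $k$ outputs and its range contains one of the vectors $\ket{T_s}$. No non-trivial Pauli operator has $\ket{T_s}$ as an eigenvector, so the map is onto. It is then projection onto an $[[n,k]]$ code followed by decoding.

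We say that a stabilizer map $K$ \textbf{distills a vector $\ket w\neq0$ to order $\nu$} if $K\ket{T}^{\otimes n}$ is a non-zero multiple of $\ket w$, and
\begin{equation}
K\ket{T_s}\in\mathbb C\ket w\qquad\text{whenever }|s|<\nu. \label{eq:order}
\end{equation}
The infidelity $\epsilon_{\rm out}$ of the accepted output is a sum of non-negative contributions from the patterns with $K\ket{T_s}\notin\mathbb C\ket w$. Hence $\epsilon_{\rm out}=\Theta(\epsilon^\nu)$ for the largest $\nu$ satisfying \eqref{eq:order}. This largest $\nu$ is the \textbf{noise suppression exponent}.

By a \textbf{distillation code} we mean an $[[n,k]]$ stabilizer code with a Clifford decoder that accepts $\ket T^{\otimes n}$ with non-zero probability, and then outputs $\ket T^{\otimes k}$. We allow $\nu=1$.

\subsection{$M_3$-codes and $M_3$-maps}

A stabilizer code is an \textbf{$M_3$-code} if $\Pi$ commutes with $M^{\otimes n}$. Its stabilizers form a linear Hermitian self-orthogonal code $\mathcal C$ over $\F_4=GF(4)=\{0,1,\omega,\omega^2\}$ \cite{CRSS,Rall}. We need three facts about $[[n,1]]$ $M_3$-codes from \cite{Rall,KP}.
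\begin{enumerate}
\item The space $\mathcal C^\perp/\mathcal C$ is one-dimensional over $\F_4$. A logical operator and its two conjugates under $M^{\otimes n}$ therefore represent the three logical Pauli operators. They have the same support and anticommute, so their weight is odd.
\item If $A_j$ counts the stabilizers of weight $j$, the success probability for pure inputs is
\begin{equation}
\eta(0)=2^{1-n}\sum_{j=0}^{(n-1)/2}A_{2j}\,(-1/3)^j. \label{eq:eta}
\end{equation}
\item If $\eta(0)\ne0$, the code is a distillation code for a suitable decoder. In this case $n\equiv\pm1\pmod 6$ and $\nu\equiv n\pmod3$.
\end{enumerate}

To build such codes from smaller pieces, we call a stabilizer map $K$ from $n$ to $k$ qubits an \textbf{$M_3$-map} if $KM^{\otimes n}$ equals $M^{\otimes k}K$ up to a phase. Compositions and tensor products of $M_3$-maps are $M_3$-maps. The code of a non-zero $M_3$-map is an $M_3$-code, because $\Pi\propto K^\dagger K$.

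\subsection{The 5-qubit code}

Projection onto the 5-qubit code, decoded with logical operators $X^{\otimes5}$ and $Z^{\otimes5}$, is an $M_3$-map $K_5$. It distills $\ket{T_1}$ to order $2$, and it acts in the same way with the roles of $T_0$ and $T_1$ exchanged \cite{BK}. Let $B_z$ denote $2z$ levels of concatenation of $K_5$. Then $B_z$ is an $M_3$-map on $25^z$ qubits, it distills $\ket T$ to order $4^z$, and its code has distance $9^z$. It sends twirled states to twirled states. Its output error rate tends to zero as $z\to\infty$ whenever
\begin{equation}
\epsilon<\epsilon_5=\tfrac1{14}\bigl(7-\sqrt{21}\bigr)\approx0.1727.
\end{equation}

\section{Bounding noise suppression by distance}
\label{sec:bound}

\subsection{Covariant maps and their Wronskians}

Label the Pauli operators by elements of $\F_4$, with phases chosen so that they lie in $SU(2)$:
\begin{equation}
q_0=I,\qquad q_1=iX,\qquad q_\omega=iY,\qquad q_{\omega^2}=iZ.
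\end{equation}
Then $q_aq_b=\pm q_{a+b}$ and $Mq_aM^{-1}=q_{\omega a}$. The matrices $\pm q_a$ form the quaternion group $Q_8$. Its only irreducible representation in which $-I$ acts as $-1$ is $V$. The four states $q_a\ket{T_0}$ are the vertices of a regular tetrahedron on the Bloch sphere.

For odd $d$, we call a linear map $K:V^{\otimes d}\to V$ \textbf{covariant} if $Kq^{\otimes d}=qK$ for all $q\in Q_8$. We call it \textbf{symmetric} if it is invariant under permutations of its inputs. Such maps need not be stabilizer maps.

Write $v=x\ket{T_0}+y\ket{T_1}$. Symmetric maps correspond bijectively to vector-valued binary forms $v\mapsto Kv^{\otimes d}$ of degree $d$. The \textbf{order} of a binary form will mean its order of vanishing at $\ket{T_0}$, that is, at $y=0$. For symmetric $K$, the order of $\bra\phi Kv^{\otimes d}$ is the least $|s|$ with $\bra\phi K\ket{T_s}\neq0$.

The Jacobian $J(F,G)=\partial_xF\,\partial_yG-\partial_yF\,\partial_xG$ commutes with substitutions from $SL_2(\mathbb C)$. If $F$ and $G$ have degrees $e$ and $e'$, and $f(z)=F(1,z)$ and $g(z)=G(1,z)$, then
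\begin{equation}
J(F,G)(1,z)=e\,fg'-e'f'g. \label{eq:jac}
\end{equation}
For $e=e'$ this is a multiple of the Wronskian, and it vanishes identically only if $F$ and $G$ are linearly dependent.

\begin{lemma}
\label{lem:wronskian}
Let $d$ be odd, let $K:V^{\otimes d}\to V$ be non-zero and covariant, and let $\bra\phi\neq0$. Suppose that $\bra\phi K\ket{T_s}=0$ for all $|s|<\nu$.
\begin{enumerate}
\item Then $\nu\le(d+1)/2$.
\item If $K$ is symmetric and $\nu=(d+1)/2$, then $\bra\phi Kv^{\otimes d}$ has order exactly $\nu$, and $K\ket{T_0}^{\otimes d}\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first reduce to a symmetric map. Let $\ket\sigma\propto\ket{T_0T_1}-\ket{T_1T_0}$ be the singlet. Choose $p\ge0$ as large as possible such that feeding singlets into some $p$ disjoint pairs of inputs leaves a non-zero map $K'$ on the remaining $e=d-2p\geq1$ qubits. The singlet is $SU(2)$-invariant, so $K'$ is covariant. By maximality, $K'$ annihilates a singlet on any pair of its inputs. It is therefore invariant under transpositions, and so is symmetric.

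The vectors $K'v^{\otimes e}$ span a non-zero $Q_8$-invariant subspace of $V$, so they span $V$. Complete $\bra\phi$ to a basis $\bra\phi,\bra{\phi'}$. The forms
\[
F=\bra\phi K'v^{\otimes e},\qquad G=\bra{\phi'}K'v^{\otimes e}
\]
are then linearly independent, and $W=J(F,G)$ is a non-zero form of degree $2e-2$. Each term of a singlet contains exactly one $\ket{T_1}$, so $F$ has order at least $\nu-p$. By \eqref{eq:jac}, $W$ has order at least $\nu-p-1$.

Up to a constant, $W$ is the Jacobian determinant of $v\mapsto K'v^{\otimes e}$. This map commutes with $Q_8$, so the chain rule gives $W(qv)=W(v)$ for $q\in Q_8$. Thus $W$ vanishes to the same order at all four vertices of the tetrahedron. Counting zeros,
\begin{equation}
4(\nu-p-1)\le 2e-2=2d-4p-2 .
\end{equation}
The number of singlets cancels, leaving $\nu\le(d+1)/2$.

If $K$ is symmetric then $p=0$. Let $a\ge\nu$ and $b\ge0$ be the orders of $F$ and $G$. By \eqref{eq:jac}, $W$ has order at least $a+b-1$, so the same count gives $a+b\le(d+1)/2$. When $\nu=(d+1)/2$, this forces $a=\nu$ and $b=0$.
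\end{proof}

\subsection{The bound for $M_3$-codes}

\begin{theorem}
\label{thm:bound}
The noise suppression exponent of an $[[n,1,d]]$ $M_3$-code with non-zero success probability for pure inputs satisfies
\begin{equation}
\nu\le\frac{d+1}2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $K$ be projection onto the code followed by decoding. Take a logical operator of weight $d$, with support $R$. Applying powers of $M$ to individual qubits multiplies each $\ket{T_s}$ by a phase, and preserves both the distance and the property of being an $M_3$-code. We may therefore assume that the logical operator is $X^{\otimes R}$. Then $Y^{\otimes R}$ and $Z^{\otimes R}$ are also logical operators, and $d$ is odd.

It follows that $Kq^{\otimes R}=\rho(q)K$ for a two-dimensional representation $\rho$ of $Q_8$ with $\rho(-I)=-I$. Hence $\rho(q)=U^{-1}qU$ for some invertible $U$. Feed pure magic states into all qubits outside $R$, and define
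\[
K_R\ket\psi=UK\bigl(\ket\psi_R\otimes\ket{T}^{\otimes(n-d)}\bigr).
\]
This map is covariant. It is non-zero because pure inputs are accepted. With $\bra\phi=\bra{T_1}U^{-1}$, Equation \eqref{eq:order} gives $\bra\phi K_R\ket{T_s}=0$ for $|s|<\nu$. Lemma \ref{lem:wronskian} completes the proof.
\end{proof}

Note that the theorem covers degenerate codes.

\begin{example}
The 5-qubit code has $d=3$ and $\nu=2$, so it saturates Theorem \ref{thm:bound}. Rescale $z=y/x$ so that the tetrahedron consists of $z=0$ and the cube roots of unity. Up to normalization, the two components of $K_Rv^{\otimes3}$ are
\[
f=z^2,\qquad g=1+2z^3,\qquad\text{with}\qquad f'g-fg'=2z(1-z^3).
\]
The four zeros of the Wronskian are the four vertices.
\end{example}

\subsection{Consequences for lengths and weight enumerators}

Rains \cite{Rains} showed that a code on $n$ qubits that encodes at least one qubit, whether degenerate or not, corrects at most $\lfloor(n+1)/6\rfloor$ errors. Since $d$ is odd, Theorem \ref{thm:bound} gives the following.

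\begin{corollary}
\label{cor:length}
For every $[[n,1]]$ $M_3$-code with non-zero success probability for pure inputs,
\begin{equation}
\nu\le\Bigl\lfloor\frac{n+1}{6}\Bigr\rfloor+1 .
\end{equation}
\end{corollary}

Kalra and Prakash \cite[Section 6.2]{KP} found the bounds $\nu\le3m-5$ for $n=6m+1$ and $\nu\le3m-4$ for $n=6m+5$, apart from the smallest lengths. They verified these by computer for $n\le215$ and conjectured them for all larger $n$. Corollary \ref{cor:length} gives $\nu\le m+1$ and $\nu\le m+2$ respectively, which imply their bounds for every $m\ge3$. Table \ref{tab:bounds} compares the two.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccccccc}
\toprule
$n$ & 17&19&23&25&29&31&35&37&41&215\\
\midrule
Bound of \cite{KP} & 2&4&5&7&8&10&11&13&14&101\\
Corollary \ref{cor:length} & 2&4&5&4&5&4&5&7&8&35\\
\bottomrule
\end{tabular}
\caption{Upper bounds on $\nu$, rounded down using $\nu\equiv n\pmod 3$.}
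\label{tab:bounds}
\end{table}

Both $d$ and $\nu$ can be read off from the simple weight enumerator \cite{KP}. Theorem \ref{thm:bound} is therefore a constraint on the weight enumerators of maximal self-orthogonal codes over $GF(4)$. Appendix B of \cite{KP} lists nine integral enumerators with $23\le n\le35$ that satisfy all the classical and quantum constraints of that paper. Eight of them have thresholds above $\epsilon_5$. Their parameters $(n,d,\nu)$ are
\begin{gather*}
(23,7,5),\quad(25,3,7),\quad(25,5,7),\quad(29,7,8),\\
(31,3,10),\quad(31,9,7)\text{ (twice)},\quad(35,7,11).
\end{gather*}
Each violates Theorem \ref{thm:bound}, so none is the enumerator of a code. The ninth has parameters $(35,11,5)$ and is not excluded, but its threshold is below $\epsilon_5$.

Using two computer-assisted results of \cite{KP}, we can also find the length at which better than quadratic suppression begins.

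\begin{corollary}
Among $[[n,1]]$ $M_3$-codes with non-zero success probability for pure inputs, the shortest with $\nu>2$ has length $25$.
\end{corollary}

\begin{proof}
Corollary \ref{cor:length} and the congruence on $\nu$ give $\nu\le2$ for $n\le17$. The exhaustive search of \cite{KP} found only $\nu=1$ at $n=19$. At $n=23$, an exponent above $2$ would be $5$, so Theorem \ref{thm:bound} would require $d\ge9$. The linear programs of \cite[Section 5.1]{KP} exclude this for both degenerate and non-degenerate codes. Finally, $B_1$ has $n=25$ and $\nu=4$.
\end{proof}

\subsection{Comparison with general stabilizer codes}

The factor of two in Theorem \ref{thm:bound} disappears if we give up the $M_3$ symmetry.

\begin{theorem}
\label{thm:general}
Every $[[n,1,d]]$ distillation code satisfies $\nu\le d$. For every $d\ge1$ there is one with $\nu=d$.
\end{theorem}

\begin{proof}
Let $L$ be a logical operator of weight $d$. The vector $L\ket T^{\otimes n}$ is a combination of patterns of weight at most $d$. It is decoded to a non-trivial Pauli operator applied to $\ket T$, which is not a multiple of $\ket T$. Hence $\nu\le d$.

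For the construction we use the computational basis. Put $t_b=\langle T_1|b\rangle\ne0$ for $b\in\F_2$, and let $\ket\theta=t_0\ket0+t_1\ket1$. This is the complex conjugate of $\ket{T_1}$, so $\ket\theta$ and $X\ket\theta$ are Clifford images of $\ket T$. Let $\pi(x)$ be the parity of $x\in\F_2^d$. Consider the stabilizer map
\[
\sum_{x\in\F_2^d}\ket{\pi(x)}\bra x\otimes\bra{x,\pi(x)}
\]
on $d$ data qubits and $d+1$ ancillas. The operator $Z^{\otimes d}$ on the data acts as $Z$ on the output. With the ancillas in the state $\ket\theta^{\otimes d}\otimes X\ket\theta$, the map on the data is
\[
K=\sum_xt_{x_1}\cdots t_{x_d}\,t_{1+\pi(x)}\ket{\pi(x)}\bra x,
\qquad\text{so}\qquad \bra{T_1}K=t_0t_1\bra{T_1}^{\otimes d}.
\]
Thus every pattern of weight less than $d$ gives a multiple of $\ket{T_0}$. The multiple is non-zero for the pure input, because
\[
\bra{T_1}ZK\ket{T_0}^{\otimes d}=t_0t_1\bra{T_1}Z\ket{T_0}^d\neq0.
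\]
Supply each ancilla by $B_z$ followed by a Clifford gate, where $4^z\ge d$. The result is a distillation code with exponent at least $d$ and distance at most $d$. By the first part, both equal $d$.
\end{proof}

\section{Preparing states with $M_3$-maps}
\label{sec:prep}

The construction in Theorem \ref{thm:general} uses well-distilled ancillas to apply a non-stabilizer map to a few raw inputs. To do the same with $M_3$-codes, we need a supply of ancilla states that can be made without breaking the symmetry.

\subsection{Pairs of qubits as elements of $GF(4)$}

For a pair of qubits we use the Bell basis
\begin{equation}
\ket a=(q_a\otimes I)\ket\sigma,\qquad a\in\F_4 .
\end{equation}
If $a=a_1+a_2\omega$ with $a_1,a_2\in\{0,1\}$, then $q_a=(iY)^{a_2}(iX)^{a_1}$. So this basis is the image of the computational basis $\ket{a_1a_2}$ under a Clifford unitary. Because the singlet is $SU(2)$-invariant,
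\begin{equation}
M^{\otimes2}\ket a=\ket{\omega a}.
\end{equation}

We identify a function $w:\F_4^m\to\mathbb C$ with the vector $\ket w=\sum_xw(x)\ket x$ on $2m$ qubits. It is an eigenvector of $M^{\otimes2m}$ exactly when it is \textbf{homogeneous}, meaning that $w(\omega x)=\zeta^jw(x)$ for some $j\in\{0,1,2\}$. Let $\chi$ be the cubic character, given by $\chi(\omega^j)=\zeta^j$ and $\chi(0)=0$. Both $\ket\chi$ and $\ket T^{\otimes2}$ lie in the one-dimensional $\zeta^2$-eigenspace of $M^{\otimes2}$, so
\begin{equation}
\ket T^{\otimes2}\propto\ket\chi. \label{eq:chi}
\end{equation}

Below, $\Tr$ is the trace to $\F_2$, and $\bar a=a^2$.

\begin{lemma}
\label{lem:linear}
Let $\mathcal D$ be a finite-dimensional vector space over $\F_4$, and let $\alpha:\mathcal D\to\F_4^m$ and $\beta:\mathcal D\to\F_4^l$ be linear. Then
\begin{equation}
\sum_{x\in\mathcal D}\ket{\beta x}\bra{\alpha x}\qquad\text{and}\qquad\sum_{a,b\in\F_4}(-1)^{\Tr(a\bar b)}\ket b\bra a
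\end{equation}
are $M_3$-maps.
\end{lemma}

\begin{proof}
For the first map, prepare the uniform superposition over $x\in\mathcal D$. Using CNOT gates, add $\alpha x$ to the input and add $\beta x$ to a fresh output register. Then project the input onto zero, and project $x$ onto the uniform superposition. The second map is proportional to two Hadamard gates and a swap, since $\Tr(a\bar b)=a_1b_2+a_2b_1$. Both maps commute with multiplication of all variables by $\omega$.
\end{proof}

In terms of functions, the first map lets us multiply functions together, substitute linear forms, impose linear equations and sum over variables.

\subsection{Exact preparation from pure magic states}

\begin{theorem}
\label{thm:prep}
Let $w:\F_4^m\to\mathbb Q(\zeta)$ be non-zero and homogeneous. Then, for some $N$, there is an $M_3$-map that takes $\ket T^{\otimes N}$ to a non-zero multiple of $\ket w$.
\end{theorem}

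\begin{proof}
By Lemma \ref{lem:linear} and \eqref{eq:chi}, it is enough to write a non-zero multiple of $w(x)$ as a sum, over auxiliary variables subject to linear equations, of a product of factors $\chi(\ell)$ with $\ell$ linear. Since $\chi^3$ is the indicator function of $\F_4\setminus\{0\}$, we may also impose inequations $\ell\neq0$.

We first allow constant terms in the equations and inequations. These suffice to simulate any Boolean circuit, much as in the standard reduction to graph colouring. A variable $b$ is made Boolean by $b\ne\omega$ and $b\ne\omega^2$. Each element of $\F_4$ is uniquely $b+\omega b'$ with $b,b'$ Boolean. Negation is $b\mapsto1+b$. For Boolean $b,b',c$, the three inequations
\[
b+\omega b'+\lambda c\ne\omega^2,\qquad\lambda\in\{1,\omega,\omega^2\},
\]
say that $c=1$ exactly when $b+\omega b'=\omega^2$, that is, $c=bb'$. Now take any subset $\Omega$ of a power of $\F_4$, simulate a circuit that tests membership in $\Omega$, and set its output equal to $1$. In the resulting system, each point of $\Omega$ extends to exactly one solution, and no other point extends to a solution.

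Rescale $w$ so that its values lie in $\mathbb Z[\zeta]$. Since $-1=\zeta+\zeta^2$, each value is a finite sum of cube roots of unity. Labelling the terms by distinct $y\in\F_4^r$, with $r$ large, we obtain a set $\Omega\subseteq\F_4^m\times\F_4^r\times\F_4$ such that
\[
w(x)=\sum_{(y,a):\,(x,y,a)\in\Omega}\chi(a).
\]
Take the system that describes $\Omega$, and remove its constant terms by replacing each constant term $c_0$ with $c_0u$, where $u$ is one new variable. For $u\ne0$, the solutions of the new system are $u$ times those of the old one. Give each solution the weight $\chi(a)\chi(u)^{j+2}$, where $w(\omega x)=\zeta^jw(x)$. Solutions with $u=0$ have weight zero. Summing over all variables except $x$ gives
\[
\sum_{u\ne0}\chi(u)^{j+3}\,w(x/u)=3w(x). \qedhere
\]
\end{proof}

\section{Codes with prescribed distance and exponent}
\label{sec:pairs}

We now prove the converse of Theorem \ref{thm:bound}. We first find a covariant map on $d$ qubits with the required exponent, and then implement it with ancillas.

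\subsection{Covariant maps with a given exponent}

Since $M$ normalizes $Q_8$, the operator $\mathcal M:K\mapsto M^{-1}KM^{\otimes d}$ acts on covariant maps. It satisfies $\mathcal M^3=1$.

\begin{lemma}
\label{lem:ideal}
Let $d$ be odd, let $1\le\nu\le(d+1)/2$, and suppose $3\nmid\nu$. Put $h=1$ if $\nu\equiv1\pmod3$, and $h=0$ if $\nu\equiv2\pmod3$. Then $\mathcal M$ has a symmetric covariant eigenvector $K$ such that $\bra{T_h}Kv^{\otimes d}$ has order exactly $\nu$ and $\bra{T_{1-h}}Kv^{\otimes d}$ has order $0$.
\end{lemma}

\begin{proof}
First let $d=2\nu-1$, and let $\mathcal U$ be the space of symmetric covariant maps. As a representation of $Q_8$, $\mathrm{Sym}^dV$ is a sum of $(d+1)/2$ copies of $V$, so $\dim\mathcal U=\nu$. The trace of $\mathcal M$ on $\mathcal U$ is
\[
\frac18\sum_{g\in MQ_8}\tr_V(g^{-1})\,\tr_{\mathrm{Sym}^dV}(g).
\]
This is real, because the characters of $SU(2)$ are real.

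For $0\le t<\nu$, define the functional $e_t(K)=\bra{T_h}K\ket{T_s}$, where $|s|=t$. By \eqref{eq:charge}, $e_t(\mathcal MK)=\zeta^{\,d+t-1-h}e_t(K)$. If these $\nu$ functionals formed a basis of $\mathcal U^*$, the trace of $\mathcal M$ would be
\[
\zeta^{\,d-1-h}\sum_{t=0}^{\nu-1}\zeta^t=\begin{cases}\zeta^2&\nu\equiv1\pmod3,\\-\zeta&\nu\equiv2\pmod3,\end{cases}
\]
which is not real. Their common kernel is therefore non-zero. It is invariant under $\mathcal M$, so it contains an eigenvector $K$. The second part of Lemma \ref{lem:wronskian} shows that $K$ has the required orders.

We now pass from $d$ to $d+2$. Let $\Phi$ be the quartic form with simple zeros at the vertices of the tetrahedron. The group generated by $Q_8$ and $M$ permutes these vertices, so it acts on $\Phi$ through a character. This character is trivial on the commutator subgroup, which is $Q_8$. Apply $F\mapsto J(F,\Phi)$ to both components of $Kv^{\otimes d}$. The result has degree $d+2$, is covariant, and is multiplied by a phase under $\mathcal M$. By \eqref{eq:jac}, if $f=z^a+\cdots$ and $\Phi(1,z)=z+\cdots$, then
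\[
J(F,\Phi)(1,z)=(d-4a)z^a+\cdots .
\]
Since $d$ is odd, $d-4a\ne0$. So both orders are unchanged.
\end{proof}

\begin{example}
For $(d,\nu)=(7,4)$, in the coordinates of the previous example,
\[
f=z^4(7+2z^3),\qquad g=1-14z^3-14z^6,\qquad f'g-fg'=28z^3(1-z^3)^3 .
\]
Two levels of the 5-qubit code have the same exponent, but distance $9$.
\end{example}

\subsection{Realizing the maps by $M_3$-codes}

\begin{theorem}
\label{thm:pairs}
Let $d$ and $\nu$ be positive integers. An $[[n,1,d]]$ $M_3$-code with non-zero success probability for pure inputs and noise suppression exponent $\nu$ exists for some $n$ if and only if
\begin{equation}
d\text{ is odd},\qquad 3\nmid\nu,\qquad \nu\le\frac{d+1}{2}.
\end{equation}
\end{theorem}

\begin{proof}
The conditions are necessary by Section \ref{sec:review} and Theorem \ref{thm:bound}. For $d=1$ the trivial code suffices, so let $d=2m+1\ge3$. Regard $d$ data qubits as one qubit and $m$ pairs.

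\emph{Covariant maps as functions.} The operator $q_b\otimes q_b$ multiplies $\ket a$ by $+1$ or $-1$ according as $q_a$ and $q_b$ commute or anticommute. Write a map as $K=\sum_xK_x\otimes\bra x$, with $x\in\F_4^m$. It is covariant exactly when each $K_x$ has the same commutation signs with $Q_8$ as $q_{x_1+\cdots+x_m}$. The covariant maps are therefore precisely
\begin{equation}
K_w=\sum_{x\in\F_4^m}w(x)\,q_{x_1+\cdots+x_m}\otimes\bra x,\qquad w:\F_4^m\to\mathbb C.
\end{equation}
The operator $\mathcal M$ replaces $w(x)$ by $w(\omega x)$, so its eigenvectors correspond to homogeneous $w$.

We obtain $K_w$ by feeding $\ket w$ into the last register of
\begin{equation}
E=\sum_{x}q_{x_1+\cdots+x_m}\otimes\bra x\otimes\bra x .
\end{equation}
This is an $M_3$-map. Indeed, it is a map from Lemma \ref{lem:linear} followed by $\sum_aq_a\otimes\bra a$. The latter intertwines $M^{\otimes3}$ with $M$. It consists of a controlled-$iX$ gate, a controlled-$iY$ gate, and projection of the controls onto the uniform superposition.

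\emph{Rationality.} In the basis $\ket{T_0},\ket{T_1}$, the matrix $iX$ has diagonal entries $\pm i/\sqrt3\in\mathbb Q(\zeta)$, and its off-diagonal entries have product $-2/3$. After rescaling $\ket{T_1}$, all its entries lie in $\mathbb Q(\zeta)$. The same then holds for its conjugates $iY$ and $iZ$ under $M=\mathrm{diag}(\zeta,\zeta^2)$. Up to a common factor, the vectors $\ket a$ have coordinates in $\mathbb Q(\zeta)$, and so does the dual basis $\bra a$. Hence the matrix entries of $K_w$ are, up to a common factor, linear forms in $w$ with coefficients in $\mathbb Q(\zeta)$.

Once the eigenvalue is fixed, the conclusion of Lemma \ref{lem:ideal} thus amounts to a system of linear equations and two linear inequations for $w$, all defined over $\mathbb Q(\zeta)$. The system has a complex solution, so it has a solution over $\mathbb Q(\zeta)$. Fix such a $w$.

\emph{The code and its exponent.} Let $\Lambda$ be an $M_3$-map that prepares $\ket w$ from $N$ pure magic states, as in Theorem \ref{thm:prep}. Choose $z$ with $4^z\ge d$, and define
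\begin{equation}
\widehat K=E\,\bigl(I^{\otimes d}\otimes\Lambda B_z^{\otimes N}\bigr).
\end{equation}
On a pattern of weight less than $\nu$, each block $B_z$ outputs a multiple of $\ket T$. A multiple of $K_w$ is therefore applied to the data, and the output is a multiple of $\ket{T_{1-h}}$. It is non-zero for the pure input. On the other hand, a pattern of weight $\nu$ on the data gives an output with a non-zero $\ket{T_h}$ component. So $\widehat K$ defines an $[[n,1]]$ $M_3$-code with exponent exactly $\nu$. If $h=0$, we append to the decoder a Clifford gate that exchanges $\ket{T_0}$ and $\ket{T_1}$.

\emph{The distance.} By covariance, $X^{\otimes d}$ on the data is a logical operator. Suppose that $L$ is a logical operator of weight less than $d$, acting on the output of $\widehat K$ as a non-trivial Pauli operator $P$. It commutes with the stabilizers of each block $B_z$, and each block has distance $9^z\ge d$. So on each block $L$ agrees with a stabilizer up to a phase, and we may assume that $L$ acts on the data alone. Then $K_wL\propto PK_w$, and $S=LP^{\otimes d}$ satisfies $K_wS\propto K_w$.

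Since $K_w$ is onto, $L$ is not the identity. Since its weight is less than $d$, it has an identity factor. Hence $S$ has two different tensor factors. Let $S'$ be obtained from $S$ by exchanging them. By symmetry $K_wS'\propto K_w$, and so $K_wSS'\propto K_w$. Up to a phase, $SS'$ is $Q\otimes Q$ on two qubits, for some non-trivial Pauli operator $Q$. Using permutations and $\mathcal M$, we obtain
\[
K_wX_1X_2\propto K_w,\qquad K_wZ_2Z_3\propto K_w .
\]
These two operators anticommute, which forces $K_w=0$. This contradiction shows that the distance is exactly $d$.
\end{proof}

\section{Codes with linear noise suppression exponent}
\label{sec:linear}

Theorem \ref{thm:pairs} gives no useful bound on the length. We now show that Corollary \ref{cor:length} is tight up to a constant factor. We first distill many copies of a state that performs multiplication in $\F_4$, and then use these to compare raw magic states with one another.

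Using protected non-Clifford gates to test raw magic states is a familiar strategy; see, e.g., \cite{HHPW}. Our comparison step is a multiplicative version of the distillation of Fourier states by Jones \cite{Jones}, and character states were copied by means of group arithmetic by van Dam \cite{vanDam}. For $\ket H$-type inputs and a CCZ output, linear exponents follow from good codes, as noted in \cite{BM1}. Here the inputs and outputs are $\ket T$ states, and every step must be an $M_3$-map.

\subsection{Distilling multiplication}

Let $\gamma(a,b,c)=(-1)^{\Tr(abc)}$ on $\F_4^3$. The next lemma is a postselected form of the construction of \cite{WHY,GG,Nguyen}. That construction is compatible with the $M_3$ symmetry because $\omega^3=1$, so that a cubic form is unchanged when all its variables are multiplied by $\omega$.

\begin{lemma}
\label{lem:ag}
There is a constant $N_0$ such that, whenever $r$ is a power of $8$, an $M_3$-map on $54N_0r$ qubits distills $\ket\gamma^{\otimes r}$ to order $r$.
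\end{lemma}

\begin{proof}
Identify $\F_{64}$ with $\F_4^3$ as a vector space, and let $\hat\gamma(a,b,c)=(-1)^{\Tr(abc)}$ on $\F_{64}^3$. The extension $\F_{64}/\F_4$ has odd degree, so $\hat\gamma$ restricts to $\gamma$ when $a,b,c\in\F_4$. The function $\hat\gamma$ is homogeneous and rational. By Theorem \ref{thm:prep}, some $M_3$-map $\Lambda$ prepares it from a fixed number $N_0$ of pure magic states.

Garcia and Stichtenoth \cite{GS} constructed, for every prime power $\ell$ and every $i\ge1$, a curve over $\F_{\ell^2}$ with genus less than $\ell^i$ and at least $(\ell-1)\ell^i$ rational points. Taking $\ell=8$ and $\ell^i=8r$ gives a curve over $\F_{64}$ with genus less than $8r$ and at least $56r$ rational points. Choose distinct rational points $P_1,\dots,P_{54r}$, $Q_1,\dots,Q_r$ and $P_\infty$. Let $\mathcal L$ be the space of functions with no poles except for one of order at most $18r-1$ at $P_\infty$. It has two properties.
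\begin{enumerate}
\item Evaluation of $\mathcal L$ at any $2r$ or fewer of the points $P_i,Q_j$ is surjective. This follows from the Riemann--Roch theorem, since $(18r-1)-2r$ exceeds twice the genus.
\item There are $\lambda_i\in\F_{64}$ such that, for all $f_1,f_2,f_3\in\mathcal L$,
\begin{equation}
\sum_i\lambda_i\,(f_1f_2f_3)(P_i)=\sum_j(f_1f_2f_3)(Q_j). \label{eq:interp}
\end{equation}
Indeed, a non-zero function whose only pole has order at most $54r-3$ cannot vanish at all the $P_i$. So every linear functional on such functions is a combination of evaluations at the $P_i$.
\end{enumerate}

Let $\mathcal D$ be the $\F_4$-vector space of triples $x=(f_1,f_2,f_3)\in\mathcal L^3$ whose values at the $Q_j$ lie in $\F_4$. Define
\[
(\alpha x)_i=\bigl(\lambda_if_1(P_i),f_2(P_i),f_3(P_i)\bigr),\qquad(\beta x)_j=\bigl(f_1(Q_j),f_2(Q_j),f_3(Q_j)\bigr).
\]
Our map is $\Lambda^{\otimes54r}$ followed by $\sum_{x\in\mathcal D}\ket{\beta x}\bra{\alpha x}$.

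A pattern of weight less than $r$ affects a set $S$ of fewer than $r$ copies of $\Lambda$. Since $\hat\gamma$ never vanishes, the output of copy $i\in S$ can be written as $\hat\gamma\cdot u_i$ for some function $u_i$. By \eqref{eq:interp}, the final output at $y=(y_1,\dots,y_r)\in(\F_4^3)^r$ is proportional to
\[
\prod_{j=1}^r\gamma(y_j)\sum_{x:\,\beta x=y}\ \prod_{i\in S}u_i\bigl((\alpha x)_i\bigr).
\]
By the first property, each possible list of values of $(f_1,f_2,f_3)$ at the points $P_i$, $i\in S$, occurs equally often in the sum, with a multiplicity that does not depend on $y$. So the sum is independent of $y$. It is positive when $S$ is empty.
\end{proof}

\subsection{Comparing magic states}

\begin{theorem}
\label{thm:linear}
There is a constant $\kappa$ such that, for all integers $1\le k\le\nu$, there is an $[[n,k]]$ $M_3$-code with $n\le\kappa\nu$ that distills $\ket T^{\otimes k}$ to order $\nu$.
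\end{theorem}

\begin{proof}
Choose $m\equiv1\pmod3$ with $\nu\le m\le\nu+2$, and a power $r$ of $8$ with $2m\le r<16m$. We write $[\,\cdot\,]$ for an indicator function.

Applying the second map of Lemma \ref{lem:linear} to the last variable of $\gamma$ gives
\[
\sum_c(-1)^{\Tr(abc)+\Tr(c\bar t)}=4\,[\,t=\overline{ab}\,].
\]
Since $\overline{\overline{x_1x_2}\cdot\overline{x_3x_4}}=x_1x_2x_3x_4$, three copies of this function, summed over the two intermediate variables, give $[\,t=x_1x_2x_3x_4\,]$. By chaining, $m-1$ copies give $[\,t=x_1\cdots x_m\,]$. Thus an $M_3$-map takes $2(m-1)$ copies of $\gamma$ to a non-zero multiple of
\begin{equation}
\Gamma(x,y)=[\,x_1\cdots x_m=y_1\cdots y_m\,].
\end{equation}
We supply these copies by Lemma \ref{lem:ag}, and project the unused ones onto $\ket{0,0,0}$. This distills $\ket\Gamma$ to order $r\geq m$.

Now take $m$ further pairs of raw inputs and contract them with the variables $x_1,\dots,x_m$, which is an operation from Lemma \ref{lem:linear}. If the pairs are in states $w_1,\dots,w_m$, the output is
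\[
y\mapsto\sum_x\Gamma(x,y)\,w_1(x_1)\cdots w_m(x_m).
\]
A pattern of weight less than $m$ leaves at least one pair free of faults. Say this is the first, so that $w_1=\chi$ up to normalization, by \eqref{eq:chi}. For all $b,t\in\F_4$ we have
\begin{equation}
\sum_{a:\,ab=t}\chi(a)=\chi(t)\,\overline{\chi(b)},
\end{equation}
where both sides vanish if $b=0$. The output is therefore
\begin{equation}
\chi(y_1)\cdots\chi(y_m)\ \prod_{i=2}^m\ \sum_b\overline{\chi(b)}\,w_i(b).
\end{equation}
This is a multiple of $\ket T^{\otimes2m}$. When there are no faults, the last product equals $3^{m-1}\ne0$. So we have distilled $\ket T^{\otimes2m}$ to order $m$.

It remains to remove $2m-k$ of the outputs. To remove one, apply $K_5$ to five further inputs, and project its output together with the unwanted qubit onto the singlet. This is an $M_3$-map. On a pattern of weight less than $m$ it multiplies the remaining outputs by a scalar. The scalar is non-zero for the pure input, since $K_5\ket{T_0}^{\otimes5}\propto\ket{T_1}$.

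The total number of inputs is at most $54N_0r+12m\le(864N_0+12)m$, and $m\le3\nu$.
\end{proof}

Let $\nu_{\max}(n)$ be the largest exponent of an $M_3$-code with one output, length at most $n$, and non-zero success probability for pure inputs. Theorem \ref{thm:linear} and Corollary \ref{cor:length} give
\begin{equation}
\Bigl\lfloor\frac n\kappa\Bigr\rfloor\le\nu_{\max}(n)\le\Bigl\lfloor\frac{n+1}6\Bigr\rfloor+1 .
\end{equation}

\subsection{Performance at a fixed error rate}

The exponent describes the limit $\epsilon\to0$. However, the integrality of the weight enumerator converts a linear exponent into a statement about fixed $\epsilon$.

\begin{corollary}
For every $0<\epsilon<\epsilon_5$ there are a constant $c>0$ and arbitrarily long $[[n,1]]$ $M_3$-codes whose accepted output, at input error rate $\epsilon$, has $\epsilon_{\rm out}\le e^{-cn}$.
\end{corollary}

\begin{proof}
Take a code from Theorem \ref{thm:linear} with $k=1$ and length $n_1\le\kappa\nu$. By \eqref{eq:eta}, $\eta(0)$ is an integer multiple of $12^{-(n_1-1)/2}$. It is positive, so it is at least $4^{-n_1}$. At input error rate $\delta\le1/2$, the success probability is then at least $(1-\delta)^{n_1}\eta(0)\ge8^{-n_1}$.

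Normalize the decoding map so that $KK^\dagger=I$. The numbers $|\bra{T_1}K\ket{T_s}|^2$ sum to $1$ and vanish for $|s|<\nu$. So the probability of accepting and producing $\ket{T_1}$ is at most $\delta^\nu$, and
\[
\epsilon_{\rm out}\le8^{n_1}\delta^\nu\le(8^\kappa\delta)^\nu .
\]
Choose $z$, independently of $\nu$, so that $B_z$ lowers the error rate from $\epsilon$ to at most $8^{-\kappa}/e$. Supplying each input by $B_z$ gives an $M_3$-code of length $n\le25^z\kappa\nu$ with $\epsilon_{\rm out}\le e^{-\nu}$.
\end{proof}

This is optimal up to the value of $c$. Every pattern has probability at least $\epsilon^n$, so every $[[n,1]]$ code has $\epsilon_{\rm out}\ge\epsilon^n$. The concatenated 5-qubit code gives only $\exp(-\Theta(n^{\log_52}))$.

\section{Discussion}
\label{sec:discussion}

We have classified the pairs $(d,\nu)$ that occur for $[[n,1]]$ $M_3$-codes that accept pure magic states, and shown that the best exponent grows linearly with the length. The bound $\nu\le(d+1)/2$ comes from the action of the logical Pauli operators on a small set of qubits. It can be added to the linear programs of \cite{KP}: in a search for exponent $\nu$, one may set the number of logical operators of each weight below $2\nu-1$ to zero. It would be interesting to know whether integral enumerators with thresholds above $\epsilon_5$ survive this condition at lengths $23$ to $35$.

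Our constructions are existence proofs. The constant $\kappa$ is large, and we have only an exponentially small lower bound on the success probability, so we draw no conclusion about overhead. The true asymptotic value of $\nu_{\max}(n)/n$ is open. We also do not know whether codes with $d=2\nu-1$ can have length $O(\nu)$, or what the shortest $M_3$-code with $\nu=5$ is.

Theorems \ref{thm:bound} and \ref{thm:general} separate $M_3$-codes from general stabilizer codes at fixed distance. They leave open whether the two classes have the same optimal threshold.

Finally, the ternary Golay code has distance $5$ and distills the qutrit strange state with $\nu=3$ \cite{Golay}, so it too satisfies $\nu=(d+1)/2$. Our proof uses binary forms and does not apply to qutrits. It is natural to ask whether the same inequality holds for the qutrit codes studied in \cite{PZ}.

\end{document}
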